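# The Price of an Unknown Effective Dimension in Batched Neural Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batched neural bandit algorithm may use only $B$ policies over $T$ rounds. The adaptive scheme of Gu et al. (2021) schedules its updates with a threshold tuned to the effective dimension $\tilde d$, which depends on contexts that have not yet arrived. We show that no algorithm can avoid paying for this missing information, and we determine the cost. For polylogarithmic $B$ and constant regularization, not knowing $\tilde d$ multiplies the minimax regret by $\tilde\Theta\big(T^{\frac12(1-1/B)^B}\big)$. The exponent increases with the budget, from $1/8$ to $1/(2e)$. To catch up with an informed learner, an uninformed one needs $\Theta(\log\log T)$ times as many batches. With a fixed number of arms, the cost remains polynomial for every budget $T^\nu$ with $\nu<1/2$. We also determine the minimax regret for known $\tilde d$ and characterize which regret profiles a single algorithm can attain.

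## 1 Introduction

In a contextual bandit problem, a learner repeatedly sees $K$ feature vectors, chooses one, and receives a noisy reward. Neural bandit algorithms model the reward with a wide network. Their regret is governed by the effective dimension $\tilde d$ of the neural tangent kernel (NTK) on the contexts (Zhou et al., 2020).

Because retraining is expensive, Gu et al. (2021) proposed BatchNeuralUCB, which uses at most $B$ batches. Its adaptive scheme starts a new batch whenever the determinant of a covariance matrix has grown by a factor $q$, until the budget runs out. For constant noise level and reward norm, they prove the regret bound

$$\tilde O\Big(\sqrt{\max\{q,\ (1+TK)^{\tilde d}/q^B\}}\ \tilde d\sqrt T\Big) \tag{1}$$

and choose $q\approx(1+TK)^{\tilde d/B}$.

In a linear bandit such tuning is harmless, since the dimension is known from the start. But $\tilde d$ is a function of all $TK$ contexts, so it is known only after the last round. A small $q$ may exhaust the budget early, and a large $q$ may leave it unused. Doubling a guess for $\tilde d$ does not recover updates already spent. We ask how close any algorithm can come to one that is told $\tilde d$. Our contributions are as follows.

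- **Known dimension.** For polylogarithmic $B$ and $K$, constant regularization, and $1<\tilde d\le B+1$, the minimax regret has exponent $\frac12+\frac{\tilde d-1}{2B}$ (Theorem 5.2). The best tuning of (1) gives $\frac12+\frac{\tilde d}{2(B+1)}$.
- **Unknown dimension.** Compare an uninformed learner that has $B$ batches with an informed one that has $M$. For polylogarithmic budgets, the best possible regret ratio has exponent $\frac12(1-1/M)^B$ (Theorem 5.4). This is our main result. For fixed $K$ and regularization of order $B$, our bounds match for all budgets up to order $\sqrt T$.
- **The whole tradeoff.** A one-line recursion decides which regret profiles are attainable (Theorem 5.7). For fixed $K$, a polynomial price persists for all budgets polynomially below $\sqrt T$, even with constant regularization (Theorem 5.8).

The lower bounds hold for the ReLU NTK of every depth and for all algorithms. The upper bounds use the kernel directly, and we do not analyze finite-width training.

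**Notations.** Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\|x\|_Z^2=x^\top Zx$. The positive constants $c,C$ depend only on the depth $L$ and may change from line to line. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

## 2 Related Work

**Batched Bandits.** With a fixed set of arms, $O(\log\log T)$ batches suffice (Perchet et al., 2016; Gao et al., 2019). See Ma et al. (2026) for kernel bandits on a fixed domain and Yu and Oh (2026) for i.i.d. contexts. For linear rewards with adversarial contexts, Han et al. (2020) show that a fixed grid needs $\Omega(\sqrt T)$ batches for $\sqrt T$-type regret. Ruan et al. (2021) show that adaptive schedules need $\Omega(d\log T/\log(d\log T))$ policy switches. Both papers treat a known dimension $d$. We borrow their idea of presenting a new decision problem in each stage. Our stages grow in difficulty, and the adversary may stop after any of them.

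**Bandits with Function Approximation.** The determinant rule is due to Abbasi-Yadkori et al. (2011). Related rules adapt to the effective dimension when the number of batches is allowed to grow with it (Calandriello et al., 2020), so the obstacle studied here comes from fixing the budget. Within a batch, our policy combines known devices:

- inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), restricted to plausible arms (Foster et al., 2021);
- a leader and a challenger, as in dueling bandits (Bengs et al., 2022);
- randomization that cancels a common baseline (Greenewald et al., 2017).

**Adaptation under a Budget.** The closest work is Jiang and Ma (2025), whose *regret inflation* criterion we adopt. They study an unknown margin parameter with i.i.d. contexts, and their polynomial penalty disappears with order $\log\log T$ batches. Ours does not disappear at any polylogarithmic budget. Our geometric schedule and the constant $1/e$ resemble those of randomized ski rental (Karlin et al., 1994).

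## 3 Problem Setting

**Model.** In round $t\in[T]$ the learner sees unit vectors $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$. The contexts are arbitrary but fixed in advance. As in Gu et al. (2021), $d$ is unrestricted and does not enter the bounds.

**Reward.** Let $\kappa_0(u)=1-\arccos(u)/\pi$ and $\kappa_1(u)=u\kappa_0(u)+\sqrt{1-u^2}/\pi$. Starting from $\Sigma_1=\Theta_1=u$, define

$$\Sigma_{l+1}=\kappa_1(\Sigma_l),\qquad \Theta_{l+1}=\Theta_l\,\kappa_0(\Sigma_l)+\Sigma_{l+1},\qquad k=(\Theta_L+\Sigma_L)/2 .$$

For depth $L\ge2$, $k(\langle x,x'\rangle)$ is the NTK of Gu et al. in closed form (see Bietti and Bach, 2021), and $k(1)=(L+1)/2$. By Lemma 6.3 below, $k(u)=\sum_{n\ge0}k_nu^n$ with $k_n\ge0$. Hence $\phi(x)=(\sqrt{k_n}\,x^{\otimes n})_{n\ge0}$ is a feature map.

The mean reward is $h(x)=\langle\theta,\phi(x)\rangle$, where $\|\theta\|\le1$ and $0\le h\le1$. Rewards are $r_{t,a}=h(x_{t,a})+\xi_{t,a}$, with independent, centered, 1-sub-Gaussian noise. An *instance* consists of the contexts, $\theta$, and the noise laws.

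**Goal.** The learner chooses arms $a_t$ to minimize

$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_a h(x_{t,a})-h(x_{t,a_t})\Big).$$

**Effective Dimension.** Let $H$ be the NTK matrix of all $TK$ contexts, and fix a regularization parameter $\lambda\ge1$. The effective dimension is $\tilde d=\log\det(I+H/\lambda)/\log(1+TK/\lambda)$. We use the equivalent parameter

$$\Gamma=\log\det(I+H/\lambda)-\log\big(1+k(1)TK/\lambda\big)=(\tilde d-1)\log(1+TK/\lambda)+O(1).$$

It is nonnegative, and it is zero when all contexts coincide.

**Batch Setting.** A *$B$-batch algorithm* divides the horizon into at most $B$ intervals and sees the rewards of an interval when it ends. Its actions and boundaries may depend on the contexts seen so far, the revealed rewards, and private randomness. Our own algorithms also keep one randomized policy fixed throughout each batch.

Throughout, $T\ge8$, $K\ge2$, $2\le B\le\sqrt T$, and

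$$\Lambda:=\log\frac{T}{\lambda B}\ge1 .$$

We abbreviate

$$F(\ell)=\sqrt{\lambda Te^{\ell}},\qquad B_0=\lfloor B/\log T\rfloor,\qquad B^\pm=B\pm B_0,\qquad \chi=\sqrt{\min\{K,B\}(1+B/\lambda)} .$$

Note that $F(\Lambda)=T/\sqrt B$. Our bounds match up to $\chi$ and logarithms. The factor $\chi$ is itself polylogarithmic in two regimes: when $B$ is polylogarithmic, and when $K$ is polylogarithmic and $\lambda\ge B$.

## 4 Algorithms

Our algorithm gives each batch its own threshold. It also regresses on differences of features, so that no updates are spent on the reward level common to all arms. Every step can be computed from kernel evaluations.

**Algorithm 1 (BatchDuel).** The input is a list of thresholds $\ell_1,\dots,\ell_n\in(0,\Lambda]$ with $\ell_n=\Lambda$ and $n\le B^-$. Set

$$Z=\lambda I,\qquad G=B\log((L+2)T),\qquad \beta=\sqrt\lambda+2\sqrt{G+2\log T}.$$

For $b=1,\dots,n$, while rounds remain:

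1. Set $Z_b=Z$ and $\hat\theta_b=Z_b^{-1}\sum_t z_ty_t$, summing over earlier batches. Set $\sigma_b=\beta\sqrt{e^{\ell_b}/(KT)}$.
2. In each round $t$ of the batch:
   - The *leader* $\hat a$ maximizes $\langle\hat\theta_b,\phi(x_{t,a})\rangle$. For every arm put
   $$z_{t,a}=\frac{\phi(x_{t,a})-\phi(x_{t,\hat a})}{\sqrt2},\qquad \Delta_a=-\langle\hat\theta_b,z_{t,a}\rangle\ge0 .$$
   Arm $a$ is *plausible* if $\Delta_a\le\beta\|z_{t,a}\|_{Z_b^{-1}}$.
   - Choose a *challenger* $a'$. If $K>B$, take a plausible arm maximizing $\|z_{t,a}\|_{Z_b^{-1}}$. If $K\le B$, take each plausible $a\ne\hat a$ with probability $p_a=1/(K+\Delta_a/\sigma_b)$, and take $\hat a$ with the remaining probability.
   - Draw a uniform sign $\varepsilon_t$. Play $a'$ if $\varepsilon_t=1$ and $\hat a$ otherwise.
   - Put $z_t=z_{t,a'}$ and add $z_tz_t^\top$ to $Z$. The label $y_t=\sqrt2\,\varepsilon_tr_{t,a_t}$ becomes available when the batch ends.
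3. Move on once $\det Z/\det Z_b\ge e^{\ell_b}$.

We call this the *main phase*. Any rounds left after the $n$-th threshold is crossed form the *fallback*. If $B_0=0$ or $K>B$, the fallback keeps the $n$-th policy without opening a new batch. Otherwise it discards the data and restarts steps 1–2 with regularization $\lambda'=\lceil T/B_0\rceil$, batches of $\lambda'$ rounds, every arm plausible, and $\sigma_b=\sigma:=\sqrt{\lambda'/(KT)}$. The total number of batches is at most $n+B_0\le B$.

### 4.1 Known Dimension Scheme

Given a bound $\Gamma\le\gamma$, take $n=B^-$ and $\ell_1=\dots=\ell_{n-1}=\min\{\gamma/n,\Lambda\}$.

### 4.2 Unknown Dimension Scheme

To compete with an informed learner that has $M$ batches, take $n=B^-$ and

$$\ell_b=\Lambda(1-1/M)^{n-b}. \tag{2}$$

The determinant ratios $e^{\ell_b}$ then grow doubly exponentially in $b$.

## 5 Main Results

**Definition 5.1.** Let $R_T(\pi,\gamma)$ be the supremum of the regret of algorithm $\pi$ over instances with $\Gamma\le\gamma$. The informed minimax regret and the optimal regret inflation are

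$$R_B^*(\gamma)=\inf_{\pi}R_T(\pi,\gamma),\qquad \mathcal P(B,M)=\inf_{\pi}\ \sup_{\gamma\ge M}\ \frac{R_T(\pi,\gamma)}{R_M^*(\gamma)},$$

where both infima range over $B$-batch algorithms.

We restrict to $\gamma\ge M$ because below this level even a constant determinant ratio does not exhaust $M$ batches. We begin with the informed learner.

**Theorem 5.2.** Let $\gamma\ge B$ and $\ell=\min\{\gamma/B,\Lambda\}$. Then

$$\frac{c\,F(\ell)}{\log^2T}\le R_B^*(\gamma)\le C\chi\sqrt{\log T}\,F(\ell).$$

**Remark 5.3.** For polylogarithmic $B,K,\lambda$ and $\tilde d\le B+1$, this rate is $\tilde\Theta\big(T^{\frac12+\frac{\tilde d-1}{2B}}\big)$. Its exponent is strictly below the best exponent in (1) whenever $\tilde d<B+1$, and it cannot be lowered further.

The next theorem gives the price of not knowing the effective dimension.

**Theorem 5.4.** Let $2\le M\le B\le M\log T$ and $\omega=(1-1/M)^B$. Then

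$$\frac{c}{\chi\log^3T}\Big(\frac T{\lambda B}\Big)^{\omega/2}\le\mathcal P(B,M)\le C\chi\log^3T\,\Big(\frac T{\lambda B}\Big)^{\omega/2}.$$

Algorithm 1 with schedule (2) attains the upper bound.

**Remark 5.5.** Suppose $B$ and $\lambda$ are polylogarithmic. With equal budgets, the inflation is $\tilde\Theta(T^{1/8})$ for two batches, $\tilde\Theta(T^{4/27})$ for three, and $T^{1/(2e)+o(1)}$ when $B\to\infty$. With unequal budgets, it is polylogarithmic exactly when $\omega=O(\log\log T/\log T)$. Hence $B=\Theta(M\log\log T)$ batches are necessary and sufficient to match the informed learner up to logarithms.

For fixed $K$ and $\lambda=M=B\ge\log T$, the inflation is $\tilde\Theta\big((T/B^2)^{1/(2e)}\big)$. It disappears only near $\sqrt T$ batches, the budget that Gu et al. prescribe for their fixed grid.

**Remark 5.6.** No single $q$ makes the guarantee (1) this good. Fix $B,K,\lambda$ and write $q=T^x$ with $x\in[0,1]$. Up to logarithms, (1) exceeds the minimax regret by at least $T^{x/2}$ near $\tilde d=1$, and by $T^{(1-x)/2}$ at $\tilde d=1+Bx$. One of these factors is at least $T^{1/4}$.

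A learner may prefer to favor some values of $\tilde d$ over others. Call a continuous nondecreasing function $\psi:[0,\infty)\to[1,\Lambda]$ a *profile*; it represents the target regret $F(\psi(\Gamma))$. Starting from $\gamma_0=0$, set

$$\ell_b=\min\{\ell\ge0:\ \ell=\psi(\gamma_{b-1}+\ell)\},\qquad \gamma_b=\gamma_{b-1}+\ell_b . \tag{3}$$

By continuity, $\ell_b$ exists and lies in $[1,\Lambda]$. Let $n(\psi)$ be the first $b$ with $\ell_b=\Lambda$, or $\infty$ if there is none.

**Theorem 5.7.** Let $\psi$ be a profile.

(a) If $n(\psi)\le B^-$, one $B$-batch algorithm has $R_T\le C\chi\sqrt{\log T}\,F(\psi(\Gamma))$ on all instances.

(b) If $n(\psi)>B^+$, every $B$-batch algorithm has $R_T\ge cF(\psi(\Gamma))/\log^2T$ on some instance with $\psi(\Gamma)<\Lambda$.

For $B<\log T$ we have $B^-=B^+=B$, so the two cases cover every profile.

Finally, we consider polynomial budgets with constant regularization, where $\chi$ is large.

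**Theorem 5.8.** Fix $K$, $\lambda=1$ and $\nu\in(0,1/2)$. Let $B=\lfloor T^\nu\rfloor$ and $\rho=(1-2\nu)/(1-\nu)$. Then

$$\mathcal P(B,B)\ge T^{\frac{1-\nu}2\left(e^{-\rho}-1+\rho\right)-o(1)}.$$

The limiting exponent is positive, since $e^{-\rho}>1-\rho$.

**Remark 5.9.** The hard instances have $d=O(B)$. They can be chosen to satisfy the nonsingularity and symmetry assumptions of Gu et al. The lower bounds also hold with noiseless rewards, with the rewards of all arms revealed at each boundary, and with a budget that holds only in expectation. See Section 6.5.

## 6 Proof of the Main Results

All four theorems follow from two lemmas, proved in Sections 6.5 and 6.6. For a sequence $\ell_1,\ell_2,\dots$, write $\gamma_j=\ell_1+\dots+\ell_j$ and $\gamma_0=0$.

**Lemma 6.1.** Let $N=B^+$ and $\ell_1,\dots,\ell_N\in[1/2,\Lambda]$. For every $B$-batch algorithm $\pi$ there is $j\in[N]$ with $R_T(\pi,\gamma_j)\ge cF(\ell_j)/\log^2T$.

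**Lemma 6.2.** Run Algorithm 1 on any instance. If $\bar\ell\in[0,\Lambda]$ satisfies

$$\min\{\ell_b,\ \Gamma-\gamma_{b-1}\}\le\bar\ell\qquad\text{for all }b\in[n], \tag{4}$$

then $R_T\le C\chi\sqrt{\log T}\,F(\bar\ell)$.

We will repeatedly use $\Lambda\le\log T$ and $B_0/B\le1/\log T\le1/2$.

### 6.1 Proof of Theorem 5.2

For the lower bound, apply Lemma 6.1 with every $\ell_j=\ell B/B^+\in[2/3,\Lambda]$. Then $\gamma_j\le\gamma$ and $\ell_j\ge\ell-1$.

For the upper bound, use the scheme of Section 4.1 and take $\bar\ell=\min\{\gamma/n,\Lambda\}$. Condition (4) is immediate for $b<n$. For $b=n$, either $\bar\ell=\Lambda$ or $\Gamma-\gamma_{n-1}\le\gamma/n=\bar\ell$. Finally, $\bar\ell\le\ell B/B^-\le\ell+2$. ∎

### 6.2 Proof of Theorem 5.4

For any $n$, the sequence $\ell_b=\Lambda(1-1/M)^{n-b}$, $0\le b\le n$, satisfies $\ell_b-\ell_{b-1}=\ell_b/M$. Summing gives

$$\ell_b=\ell_0+\gamma_b/M . \tag{5}$$

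The map $y\mapsto\omega^y$ is 1-Lipschitz on $y\ge1/2$, because $\sqrt\omega\log(1/\omega)\le1$. Hence, for both $n=B^-$ and $n=B^+$,

$$|\ell_0-\omega\Lambda|=\Lambda\,|\omega^{n/B}-\omega|\le1 . \tag{6}$$

We will apply Theorem 5.2 with budget $M$. This replaces $\Lambda$ by $\log(T/(\lambda M))\ge\Lambda$ and does not increase $\chi$.

*Upper bound.* Take $n=B^-$. A minimum is at most any convex combination, so (5) gives

$$\min\{\ell_b,\Gamma-\gamma_{b-1}\}\le\Big(1-\frac1M\Big)\ell_b+\frac{\Gamma-\gamma_{b-1}}M=\ell_{b-1}+\frac{\Gamma-\gamma_{b-1}}M=\ell_0+\frac\Gamma M .$$

By Lemma 6.2, for all $\gamma$ simultaneously,

$$R_T(\pi,\gamma)\le C\chi\sqrt{\log T}\;e^{\ell_0/2}F(\min\{\gamma/M,\Lambda\}).$$

Divide by the lower bound on $R_M^*(\gamma)$ and use (6).

*Lower bound.* Take $n=B^+$ and fix any $B$-batch algorithm $\pi$. Suppose first that $\ell_0\ge1$. Lemma 6.1 and (5) give $j$ with

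$$R_T(\pi,\gamma_j)\ge c\,e^{\ell_0/2}F(\gamma_j/M)/\log^2T .$$

At $\gamma=\max\{\gamma_j,M\}$, Theorem 5.2 gives $R_M^*(\gamma)\le C\chi\sqrt{\log T}\,F(\gamma_j/M)$. Taking the ratio and using (6) proves the claim.

If $\ell_0<1$, then $e^{\omega\Lambda/2}\le e$. At $\gamma=B\Lambda$, Theorem 5.2 gives

$$R_T(\pi,\gamma)\ge \frac{cT}{\sqrt B\log^2T},\qquad R_M^*(\gamma)\le C\chi T\sqrt{\frac{\log T}M}.$$

Since $B\le M\log T$, the ratio is at least $c/(\chi\log^3T)$. ∎

### 6.3 Proof of Theorem 5.7

(a) Run Algorithm 1 with the first $n(\psi)$ thresholds in (3). Since $\psi>0$, continuity and the minimality of $\ell_b$ give $m\le\psi(\gamma_{b-1}+m)$ for all $m\in[0,\ell_b]$. Take $m=\min\{\ell_b,\Gamma-\gamma_{b-1}\}$. Either $m<0$, or $m\le\psi(\gamma_{b-1}+m)\le\psi(\Gamma)$. So (4) holds with $\bar\ell=\psi(\Gamma)$.

(b) The first $B^+$ thresholds in (3) lie in $[1,\Lambda)$. Lemma 6.1 gives $j$ and an instance with $\Gamma\le\gamma_j$ and regret at least $cF(\ell_j)/\log^2T$. On this instance, $\psi(\Gamma)\le\psi(\gamma_j)=\ell_j<\Lambda$. ∎

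### 6.4 Proof of Theorem 5.8

We first let the informed learner use a larger regularizer. Put

$$\rho_T=\frac{\log(1+T/B^2)}{\log(1+T/B)}=\rho+o(1).$$

For every $\mu\ge0$,

$$\log(1+\mu/B)\le\rho_T\log(1+\mu)+\mu B/T .$$

For $\mu\le T/B$, this holds because $y\mapsto\log(1+(e^y-1)/B)$ is convex and vanishes at zero. For $\mu>T/B$, the left side is at most $\log(1+T/B^2)+\log(\mu B/T)$, which is at most the right side.

Let $\Gamma'$ denote $\Gamma$ computed with $\lambda=B$. Summing over the eigenvalues of $H$, whose trace is $k(1)TK$, gives $\Gamma'\le\rho_T\Gamma+O(B)$. Theorem 5.2 with $\lambda=B$ therefore yields, for the original classes with $\lambda=1$,

$$R_B^*(\gamma)=\tilde O\Big(\sqrt{BTe^{\rho_T\gamma/B}}\Big).$$

Now apply Lemma 6.1 with $\lambda=1$ and $\ell_j=\Lambda(1-\rho_T/B)^{N-j}$. As in (5), $\ell_j=\ell_0+\rho_T\gamma_j/B$, where $\ell_0=((1-\nu)e^{-\rho}+o(1))\log T$. At $\gamma=\max\{\gamma_j,B\}$, the regret ratio is at least $\sqrt{e^{\ell_0}/B}$ up to logarithms. The claim follows from $\nu=(1-\nu)(1-\rho)$. ∎

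### 6.5 Proof of Lemma 6.1

We need the following properties of the kernel.

**Lemma 6.3.** We have $k(u)=\sum_nk_nu^n$ on $[-1,1]$, with all $k_n\ge0$ and $k_n>0$ for even $n$. For $0<\alpha\le\pi/4$,

$$k'(\cos^2\alpha)\sin^2\alpha\ge c\alpha,\qquad k(1)-k(\cos\alpha)\le C\alpha .$$

*Proof.* We have $\kappa_0(u)=1/2+\arcsin(u)/\pi$, $\kappa_1(0)=1/\pi$ and $\kappa_1'=\kappa_0$. So both functions have nonnegative Taylor coefficients summing to one. Hence every $\Sigma_l$ and $\Theta_l$ has nonnegative summable coefficients.

The constant term of $\kappa_0(\Sigma_l)$ is at least $1/2$. The coefficients of $k$ therefore dominate those of $2^{1-L}\Theta_2$, and hence those of $2^{1-L}(1+u\arcsin u)/\pi$. This proves positivity for even $n$, and it gives $k'(u)\ge cu/\sqrt{1-u^2}$ on $[0,1)$. At $u=\cos^2\alpha\ge1/2$ we have $1-u^2\le2\sin^2\alpha$, and the first inequality follows.

Since $\kappa_1(1)=1$ and $\kappa_1'\le1$, we have $\kappa_1(u)\ge u$. At $u=\cos\alpha$, it follows that $\Sigma_l\ge\cos\alpha\ge1-\alpha$ and $\kappa_0(\Sigma_l)\ge1-\alpha/\pi$. Using $0\le\Theta_l\le l$, we get

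$$(l+1)-\Theta_{l+1}\le(l-\Theta_l)+l\alpha/\pi+\alpha .$$

The second inequality follows by induction. ∎

*Proof of Lemma 6.1.*

**Contexts.** Let $\tau=\lfloor T/N\rfloor$, so that $T/(2N)\le\tau\le\lambda e^\Lambda$. For a small constant $c_*\le\pi/4$, put $\alpha_i=c_*(e^{\ell_i}-1)e^{-\Lambda}$. With orthonormal vectors $\mathbf e_0,\dots,\mathbf e_N$, define

$$u_0=\mathbf e_0,\qquad u_i=\cos\alpha_i\,\mathbf e_0+\sin\alpha_i\,\mathbf e_i\quad(i\in[N]).$$

*Stage $i$* consists of $\tau$ rounds in which arm 1 has context $u_i$ and every other arm has context $u_0$. The sequence $X^j$ presents stages $1,\dots,j$ and then uses $u_0$ for all remaining contexts.

**Effective dimension.** For $X^j$, let $A=\sum_{t,a}\phi(x_{t,a})\phi(x_{t,a})^\top$, so that $\det(I+H/\lambda)=\det(I+A/\lambda)$. Let $P$ project onto the orthogonal complement of $\phi(u_0)$.

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Apply this to the splitting defined by $P$, and then to the Gram form of $PAP=\tau\sum_{i\le j}P\phi(u_i)\phi(u_i)^\top P$. This gives

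$$\det(I+A/\lambda)\le\Big(1+\frac{k(1)TK}\lambda\Big)\prod_{i\le j}\Big(1+\frac{\tau\|P\phi(u_i)\|^2}\lambda\Big).$$

By Lemma 6.3, $\|P\phi(u_i)\|^2\le\|\phi(u_i)-\phi(u_0)\|^2\le C\alpha_i$. For small enough $c_*$, the $i$-th factor is thus less than $e^{\ell_i}$. Hence $X^j$ has $\Gamma<\gamma_j$.

**Rewards.** Let $W_i$ be the closed span of the basis tensors with exactly one factor $\mathbf e_i$ and all other factors $\mathbf e_0$. The spaces $W_1,\dots,W_N$ are mutually orthogonal, and $\phi(u_{i'})\perp W_i$ for $i'\ne i$. The projection of $\phi(u_i)$ onto $W_i$ has squared norm

$$\sum_{n\ge1}nk_n\cos^{2n-2}\alpha_i\,\sin^2\alpha_i=k'(\cos^2\alpha_i)\sin^2\alpha_i\ge c\alpha_i .$$

Let $v_i$ be the unit vector along this projection, and let $v_0$ be the unit tensor of order zero. For $s\in\{\pm1\}^N$, set

$$\theta_s=\frac1{2\sqrt{k(1)}}\Big(v_0+\sqrt{\frac{k_0}{Nk(1)}}\sum_{i=1}^Ns_iv_i\Big),\qquad h_s=\langle\theta_s,\phi(\cdot)\rangle .$$

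Then $\|\theta_s\|\le1$. Since $\langle v_0,\phi(x)\rangle=\sqrt{k_0}$ and $\|\phi(x)\|^2=k(1)$, we also have $0\le h_s\le1$ on the whole sphere. The value $h_s(u_0)$ does not depend on $s$, and $h_s(u_i)=h_s(u_0)+s_i\delta_i$ with $\delta_i\ge c\sqrt{\alpha_i/N}$. Because $\ell_i\ge1/2$ and $N\le2B$,

$$\tau\delta_i\ge cF(\ell_i)/N . \tag{7}$$

Use any fixed noise law, for example standard Gaussian noise or none.

**Regret.** Draw $s$ uniformly and run $\pi$ on $X^N$. Let $E_i$ be the event that all rounds of stage $i$ lie in one batch. Each boundary splits at most one stage, so

$$\sum_{i=1}^N\Pr(E_i)\ge N-(B-1)=B_0+1\ge B/\log T . \tag{8}$$

Fix the algorithm's randomness, the noise, and all signs other than $s_i$. The two runs with $s_i=\pm1$ agree until a reward from stage $i$ is revealed. So $E_i$ occurs in both runs or in neither. When it occurs, they take the same actions throughout stage $i$, and each action costs $\delta_i$ in exactly one of them. The expected regret in stage $i$ is therefore at least $\Pr(E_i)\tau\delta_i/2$.

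The runs on $X^j$ and $X^N$ agree through stage $j$. By (7), the regret on $X^j$, averaged over $s$, is at least

$$\frac cN\sum_{i\le j}\Pr(E_i)F(\ell_i). \tag{9}$$

Group the indices by the value of $\lceil\ell_i\rceil$. There are at most $2\log T$ groups, so by (8) the probabilities in some group sum to at least $B/(2\log^2T)$. Let $j$ be the largest index in that group. Every member has $\ell_i\ge\ell_j-1$, so (9) is at least $cF(\ell_j)/\log^2T$. Some fixed $s$ attains at least this average. ∎

*Verification of Remark 5.9.* Inequality (8) uses only the expected number of boundaries. The coupling is unaffected by revealing the rewards of unplayed arms.

To make $H$ nonsingular, replace each context $x_{t,a}$ by

$$\big(\sqrt{1-\eta^2}\,x_{t,a},\ \eta\cos\varphi_{t,a},\ \eta\sin\varphi_{t,a}\big),$$

where the angles are distinct and are the same for every $X^j$. The function $\langle v_i,\phi(\cdot)\rangle$ ignores the two new coordinates and still vanishes on the copies of $u_{i'}$ for $i'\ne i$. Both $\delta_i$ and $\Gamma$ are continuous in $\eta$, so the proof is unchanged for small $\eta>0$.

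No two contexts are now parallel. Hence the entrywise $n$-th power of their Gram matrix tends to $I$, and $k_n>0$ for even $n$ implies $H\succ0$. Finally, the isometry $x\mapsto(x,x)/\sqrt2$ enforces the symmetry assumption without changing $H$.

### 6.6 Proof of Lemma 6.2

We work in the finite-dimensional span of the $TK$ feature vectors and project $\theta$ onto it. The labels satisfy

$$y_t=\langle\theta,z_t\rangle+\zeta_t,\qquad \zeta_t=\sqrt2\,\varepsilon_t\Big(\frac{h(x_{t,a'})+h(x_{t,\hat a})}2+\xi_{t,a_t}\Big).$$

Given the past and the challenger, $\zeta_t$ is centered and 2-sub-Gaussian. For a round $t$ in batch $b$, write

$$D_t=\langle\theta-\hat\theta_b,z_t\rangle,\qquad w_t=\|z_t\|_{Z_b^{-1}},\qquad A_b=Z_b^{-1/2}\Big(\sum_{t\in b}z_tz_t^\top\Big)Z_b^{-1/2}.$$

Let $g_b=\log\det(I+A_b)=\log(\det Z_{b+1}/\det Z_b)$. Batches that are never reached count as empty.

We need three lemmas. The first shows that taking differences saves one full effective dimension.

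**Lemma 6.4.** In the main phase, $\sum_bg_b\le\Gamma+\log(k(1)/k_0)$.

*Proof.* For each round with $a'\ne\hat a$, form the vector $(\mathbf e_{t,a'}-\mathbf e_{t,\hat a})/\sqrt2\in\mathbb R^{TK}$. Let $V$ have these vectors as columns. Then $\sum_bg_b=\log\det(I+V^\top HV/\lambda)$.

The matrix $U=[\mathbf 1/\sqrt{TK},\,V]$ has orthonormal columns. So $Q=I+U^\top HU/\lambda$ satisfies $\det Q\le\det(I+H/\lambda)$. By the Schur complement formula,

$$\det Q=\det(I+V^\top HV/\lambda)\cdot\min\{v^\top Qv:\ v_1=1\}.$$

Since $H\succeq k_0\mathbf 1\mathbf 1^\top$, the minimum is at least $1+k_0TK/\lambda\ge\frac{k_0}{k(1)}(1+k(1)TK/\lambda)$. ∎

The second lemma bounds the prediction error of the frozen estimates.

**Lemma 6.5.** In the main phase,

$$\mathbb E\sum_b\frac{\sum_{t\in b}D_t^2}{1+\|A_b\|}\le\lambda+4\,\mathbb E\sum_bg_b .$$

The same holds in the restarted fallback, with $\lambda'$ in place of $\lambda$.

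*Proof.* Put $m_b=Z_b^{1/2}(\hat\theta_b-\theta)$. Then $\|m_1\|^2\le\lambda$ and $\sum_{t\in b}D_t^2=m_b^\top A_bm_b$. Moreover,

$$Z_{b+1}(\hat\theta_{b+1}-\theta)=Z_b(\hat\theta_b-\theta)+\sum_{t\in b}z_t\zeta_t .$$

Condition on the history before batch $b$, on its challengers, and on its length. None of these depends on the signs or the reward noise within the batch. So its variables $\zeta_t$ remain independent and centered, with variance at most 4. The conditional expectation of $\|m_{b+1}\|^2$ is therefore at most

$$m_b^\top(I+A_b)^{-1}m_b+4\operatorname{tr}\big(A_b(I+A_b)^{-1}\big)\le\|m_b\|^2-\frac{m_b^\top A_bm_b}{1+\|A_b\|}+4g_b,$$

where we used $x/(1+x)\le\log(1+x)$. Take expectations and sum over $b$. ∎

The third lemma bounds the regret of one round. Let $\mathbb E_t$ condition on everything before round $t$, and let $\mathrm{reg}_t$ be the conditional expected regret of that round.

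**Lemma 6.6.** Suppose round $t$ lies in batch $b$ of the main phase and $\|\hat\theta_b-\theta\|_{Z_b}\le\beta$. If $K>B$, then $\mathrm{reg}_t\le3\beta w_t$. If $K\le B$, then for every $s\in(0,\sigma_b]$,

$$\mathrm{reg}_t\le2Ks+\frac{\mathbb E_tD_t^2}s+\min\{K\sigma_b,\ \beta\,\mathbb E_tw_t\}. \tag{10}$$

In the restarted fallback, $\mathrm{reg}_t\le3K\sigma+\mathbb E_tD_t^2/\sigma$ always holds.

*Proof.* Let $a^*$ be an optimal arm and put $D_{t,a}=\langle\theta-\hat\theta_b,z_{t,a}\rangle$. Since $\langle\theta,z_{t,a}\rangle=D_{t,a}-\Delta_a$,

$$\mathrm{reg}_t/\sqrt2=(D_{t,a^*}-\Delta_{a^*})+\tfrac12\,\mathbb E_t(\Delta_{a'}-D_t). \tag{11}$$

The first term is nonnegative, so $\Delta_{a^*}\le D_{t,a^*}\le\beta\|z_{t,a^*}\|_{Z_b^{-1}}$. Thus $a^*$ is plausible.

If $K>B$, the choice of challenger makes each of the two terms in (11) at most $\beta w_t$.

Now let $K\le B$. The first term vanishes if $a^*=\hat a$. Otherwise $1/p_{a^*}\le K+\Delta_{a^*}/s$, and the arithmetic–geometric mean inequality gives

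$$D_{t,a^*}-\Delta_{a^*}\le\frac{p_{a^*}D_{t,a^*}^2}{4s}+\frac s{p_{a^*}}-\Delta_{a^*}\le\frac{\mathbb E_tD_t^2}{4s}+Ks .$$

For the second term, $|D_t|\le s+D_t^2/(4s)$. Also $\mathbb E_t\Delta_{a'}\le K\sigma_b$ because $p_a\Delta_a\le\sigma_b$, and $\Delta_{a'}\le\beta w_t$ because $a'$ is plausible. Substituting into (11) gives (10).

In the fallback every arm is plausible by definition. The same calculation with $s=\sigma$ and $\mathbb E_t\Delta_{a'}\le K\sigma$ then needs no confidence bound. ∎

*Proof of Lemma 6.2.*

**Determinant growth.** Since $\|z_t\|^2\le L+1$ and $\lambda\ge1$, one round multiplies $\det Z$ by at most $L+2$. Hence $g_b\le\ell_b+\log(L+2)$ and $\sum_bg_b\le G$.

If batch $b$ is reached, all earlier thresholds were crossed. Lemma 6.4 then gives $g_b\le\Gamma-\gamma_{b-1}+C$. Together with (4), this shows that for a constant $C_1$,

$$g_b\le\min\{\ell_b,\bar\ell\}+C_1 . \tag{12}$$

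Put $q_b=e^{\min\{\ell_b,\bar\ell\}}$ and $\bar q=e^{\bar\ell}$. Then

$$1+\|A_b\|\le1+\sum_{t\in b}w_t^2=1+\operatorname{tr}A_b\le\det(I+A_b)\le Cq_b . \tag{13}$$

**Confidence.** We use Theorem 2 of Abbasi-Yadkori et al. (2011). It concerns ridge regression with predictable features, conditionally $R$-sub-Gaussian noise, and $\|\theta\|\le1$. With probability at least $1-\delta$, at all times,

$$\|\hat\theta-\theta\|_Z\le\sqrt\lambda+R\sqrt{\log\det(Z/\lambda)+2\log(1/\delta)} .$$

Take $R=2$ and $\delta=1/T$. The hypothesis of Lemma 6.6 then holds in all batches with probability at least $1-1/T$. Rounds in which it fails contribute at most 1 to the expected regret. Both that hypothesis and the index of the current batch are determined before each round, so we may sum the conditional bounds of Lemma 6.6.

**Main phase, $K>B$.** By Cauchy–Schwarz and (13), $3\beta\sum_tw_t\le C\beta\sqrt{BT\bar q}$.

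**Main phase, $K\le B$.** In batch $b$, apply (10) with $s=s_b:=\beta\sqrt{q_b/(KT)}\le\sigma_b$. The first terms sum to at most $2\beta\sqrt{KT\bar q}$.

For the second terms, (13) gives $(1+\|A_b\|)/s_b\le C\sqrt{KT\bar q}/\beta$. By Lemma 6.5 and $\lambda+4G\le\beta^2$, their expected sum is at most $C\beta\sqrt{KT\bar q}$.

For the third terms, use $K\sigma_b$ in batches with $\ell_b\le\bar\ell+C_1$. These contribute at most $C\beta\sqrt{KT\bar q}$ in total. By (12), a batch with $\ell_b>\bar\ell+C_1$ never crosses its threshold, so at most one such batch is reached. There we use $\beta\sum_{t\in b}w_t\le C\beta\sqrt{T\bar q}$, which follows from (13).

In both cases, the main phase costs at most

$$1+C\beta\sqrt{\min\{K,B\}\,T\bar q}\le C\chi\sqrt{\log T}\,F(\bar\ell).$$

**Fallback.** The fallback can be reached only if $g_n\ge\Lambda$, which by (12) requires $\bar\ell\ge\Lambda-C_1$. Since $F(\Lambda)=T/\sqrt B$, it suffices to bound its regret by $C\chi T\sqrt{\log T/B}$.

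If $B_0=0$, then $B<\log T$. If $K>B$, then $\chi\ge\sqrt B$. In either case the trivial bound $T$ suffices.

Otherwise, condition on the history at the restart. Each batch has at most $\lambda'$ rounds and $Z_b\succeq\lambda'I$, so $\operatorname{tr}A_b\le L+1$. There are at most $B_0$ batches, and $B_0\le\lambda'$ because $B_0\le\sqrt T$. Lemma 6.5 therefore gives $\mathbb E\sum_tD_t^2\le C\lambda'$. By Lemma 6.6, the regret is at most

$$3KT\sigma+C\lambda'/\sigma\le C\sqrt{KT\lambda'}\le CT\sqrt{K\log T/B},$$

where we used $B_0\ge B/(2\log T)$. As $\sqrt K\le\chi$ in this case, the proof is complete. ∎

## 7 Conclusions

Under a fixed batch budget, the effective dimension used to tune BatchNeuralUCB cannot be dispensed with for free. For polylogarithmic budgets, the best algorithm that does not know it loses a factor $\tilde\Theta\big(T^{\frac12(1-1/B)^B}\big)$, and doubly exponential determinant thresholds attain this factor. Two questions remain open. One is the exact exponent for polynomial budgets when $\lambda\ll B$ or $K$ is large. The other is whether a trained network of moderate width can attain the upper bounds.
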